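# Ordering by Variance Is Minimax Optimal for Appointment Scheduling with Martingale Forecast Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study min–max appointment sequencing and scheduling when job durations are real-valued with known means and variances, and their deviations from the means are martingale differences. The model contains every independent distribution with the given moments and no correlated one. We give an exact convex reformulation whose objective is computed by a short recursion. Our main result is that serving jobs in increasing order of variance is exactly optimal, for any number of jobs and any overtime cost, provided that the nonnegativity constraints on the time allowances do not bind. When the planner also chooses the session length, an explicit bound on the coefficients of variation guarantees this proviso. In that setting, the optimal value is also close to the min–max value over independent distributions. The two are within a factor of $\sqrt2$ if overtime costs at most twice as much as waiting. For any fixed cost rates, their ratio tends to one as the largest standard deviation becomes small relative to the sum of all of them.

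*Keywords:* appointment sequencing; distributionally robust optimization; martingales; rearrangement inequalities

## 1. Introduction

A planner preparing a day of surgeries must decide in which order to perform them and how much time to allow for each. Durations are uncertain, and the records often support little more than estimates of means and variances. The usual advice is to order the jobs by increasing variance (OV).

Mak, Rong, and Zhang (2015), hereafter MRZ, justified this advice for any number of jobs. Under a nonnegativity condition on the allowances, they proved that OV minimizes the worst-case expected cost over all joint distributions with given means and variances. Their worst case, however, is strongly correlated: once one job runs long, all later jobs run long. For $n$ similar jobs, the resulting cost is of order $n^{3/2}$, whereas independent durations allow a cost of order $n$. As de Kemp et al. (2021) point out, the result does not carry over to independent durations.

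We ask whether OV remains exactly optimal when the history of the day carries no information about the expected duration of the next job. We show that it does. The reason is different from that in MRZ, because the cost no longer splits into one term per job.

### 1.1. The Model

There are $n$ jobs, to be served in a sequence $\psi$. While the sequence is fixed, we index jobs by position. Job $i$ has duration $\mu_i+\xi_i$, with mean $\mu_i$ and standard deviation $\sigma_i>0$. Its time allowance is $s_i=\mu_i+\delta_i$. The waiting times and the overtime $W_{n+1}$ satisfy
$$W_1=0,\qquad W_{i+1}=(W_i+\xi_i-\delta_i)^+ ,$$
and the cost is $f=\sum_{i=2}^nW_i+\gamma W_{n+1}$, where $\gamma>0$. As in the mean-variance model of MRZ, durations may take any real value.

Let $\mathcal M$ be the set of distributions of $\boldsymbol\xi$ such that
$$E[\xi_i\mid \xi_1,\dots,\xi_{i-1}]=0,\qquad E[\xi_i^2]=\sigma_i^2,\qquad i=1,\dots,n. \tag{1}$$
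We call this the *martingale model* and write $J(\boldsymbol\delta)=\sup_{\mathcal M}E[f]$.

We consider two planning problems. The *deadline problem* is that of MRZ, with a given session length $T$. In the *priced problem*, the planner chooses the session length at a price $\kappa\in(0,\gamma)$ per unit of time. Their values are
$$D_T(\psi)=\inf\Big\{J(\boldsymbol\delta):\sum_i s_i\le T\Big\},\qquad C_\kappa(\psi)=\inf_{\boldsymbol\delta}\Big\{J(\boldsymbol\delta)+\kappa\sum_i\delta_i\Big\}. \tag{2}$$
These definitions do not restrict the sign of $\mathbf s$. We treat the constraint $\mathbf s\ge0$ in §§3.2 and 3.3.

Throughout, $\theta=\gamma-\kappa$. Let $I_i=(\delta_i-\xi_i-W_i)^+$ be the idle time after job $i$. Summing the identities $W_{i+1}-I_i=W_i+\xi_i-\delta_i$ gives
$$E[f]+\kappa\sum_i\delta_i=E\Big[\sum_{i=2}^nW_i+\kappa\sum_{i=1}^nI_i+\theta W_{n+1}\Big]. \tag{3}$$
The priced problem is therefore the classical one, with unit costs $1$, $\kappa$, and $\theta$ for waiting, idling, and overtime.

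### 1.2. Related Literature

For independent durations with known distributions, exact optimality of OV is known only for very few jobs and under distributional assumptions (Weiss 1990, Gupta 2007). Kong et al. (2016) show that it can fail. De Kemp et al. (2021) prove approximation guarantees for OV, including guarantees for allowances equal to the mean plus a multiple of the standard deviation.

Several robust models restrict dependence. Kong et al. (2013) specify the covariance matrix and obtain a copositive program. Padmanabhan et al. (2021) obtain a semidefinite program when correlations are known within disjoint pairs of jobs. Van Eekelen et al. (2025) accommodate independence by using mean absolute deviations and ranges in place of variances. We know of no earlier model with given variances that excludes correlation and in which OV has been proved exactly optimal for all $n$.

We borrow several ideas. Xin and Goldberg (2022) use a martingale ambiguity set in inventory control, with demand itself a martingale. Iterated concave envelopes are a standard tool for sharp martingale inequalities (Beiglböck and Nutz 2014). Lemma 1 is a martingale counterpart of the mean-variance formula of Natarajan et al. (2009). The constant $\sqrt{2\kappa}$ in §4 is the one given by the steady-state bound of Kingman (1962). Our lower bound there uses rare long jobs, the familiar extremal case for Kingman's bound.

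### 1.3. Our Results and Discussion of the Model

First, we reformulate both problems in (2) exactly as convex programs in $2n$ variables (Theorem 1). The objective and a subgradient can be evaluated with polynomially many arithmetic operations and square roots.

Second, we prove that OV minimizes $D_T$ and $C_\kappa$ for all values of the parameters (Theorem 2). With the constraint $\mathbf s\ge0$, OV remains optimal whenever that constraint does not bind for OV. This is the same kind of proviso as in MRZ, and for the priced problem we give an explicit sufficient condition. The core of the proof is a rearrangement inequality for chains of convex functions (Proposition 3).

Third, for the priced problem we bound the gap between the martingale model and the model that admits only independent durations (Theorem 3). The ratio is at most $\sqrt2$ when $\theta\le2$. For fixed cost rates, it tends to one as $\max_i\sigma_i/\sum_i\sigma_i\to0$.

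Condition (1) is imposed in the order of service. It lets the conditional variance and shape of a duration depend on the past, so a worst case need not be independent. It excludes day effects that lengthen all jobs together, for which the MRZ model remains the appropriate one.

All proofs are in the appendix.

## 2. Convex Programming Approach

Linear programming duality gives (Kong et al. 2013; MRZ, Proposition 1)
$$f=\max_{\mathbf y\in\Lambda}\sum_i(\xi_i-\delta_i)y_i,\qquad \Lambda=\{\mathbf y\ge0:\ y_i\le y_{i+1}+1\ (i<n),\ y_n\le\gamma\}. \tag{4}$$
Here $y_i$ is the marginal cost of lengthening job $i$. It is at most $\pi_i=\gamma+n-i$. Under (1), what matters is the forecast of $y_i$ just before job $i$ is observed and the forecast just after. We denote them by $r_i$ and $q_i$.

Formally, a *plan* is a random vector $(r_1,q_1,\dots,r_n,q_n)$ such that, with $q_0=0$,
$$r_i,q_i\in[0,\pi_i],\qquad r_i\ge q_{i-1}-1,\qquad E[q_i\mid r_1,q_1,\dots,q_{i-1},r_i]=r_i .$$
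For a plan, let $u_i=E(q_i-r_i)^2=Eq_i^2-Er_i^2$.

**Lemma 1.** *For every $\boldsymbol\delta$,*
$$J(\boldsymbol\delta)=\max_{\text{plans}}\sum_i\big(\sigma_i\sqrt{u_i}-\delta_iEq_i\big).$$

Given $\boldsymbol\lambda>0$ and $\boldsymbol\delta$, set $K_n=0$. For $i=n,\dots,1$, define
$$A_i(q)=\lambda_iq^2-\delta_iq+K_i(q),\qquad K_{i-1}(q)=\max_{(q-1)^+\le r\le\pi_i}\big\{\bar A_i(r)-\lambda_ir^2\big\}, \tag{5}$$
where $\bar A_i$ is the least concave majorant of $A_i$ on $[0,\pi_i]$. Let $h(\boldsymbol\lambda,\boldsymbol\delta)=K_0(0)$.

**Theorem 1.** *The function $h$ is convex, and*
$$J(\boldsymbol\delta)=\inf_{\boldsymbol\lambda>0}\Big\{\sum_i\frac{\sigma_i^2}{4\lambda_i}+h(\boldsymbol\lambda,\boldsymbol\delta)\Big\}. \tag{6}$$
*Each $K_i$ is concave and piecewise quadratic with at most $n-i+1$ pieces. The value and a subgradient of $h$ can be computed with polynomially many arithmetic operations, comparisons, and square roots.*

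For a fixed sequence, both problems in (2) are thus convex programs in $(\boldsymbol\lambda,\boldsymbol\delta)$, with or without the constraint $\mathbf s\ge0$.

## 3. The Martingale Model

### 3.1. A Geometric Representation

A *profile* is a continuous convex function $Y:[0,1]\to[0,\infty)$ with $Y(0)=0$. A *chain* is a list of profiles $Y_1,\dots,Y_n$ such that
$$Y_i\le Y_{i+1}+1\quad(i<n),\qquad Y_n(1)\le\theta .$$
With $Y_0=0$, define
$$v_i=2\int_0^1\big[Y_i(z)-(Y_{i-1}(z)-1)^+\big]\,dz,\qquad \Psi(\boldsymbol\lambda)=\sup_{\text{chains}}\sum_i\lambda_iv_i .$$
Call a plan *balanced* if $Eq_i=\kappa$ for all $i$.

**Lemma 2.** *For every balanced plan there is a chain with $u_i\le\kappa v_i$ for all $i$. For every chain there is a balanced plan with $u_i=\kappa v_i$ and $r_i=\max\{q_{i-1}-1,c_i\}$ for all $i$, where the $c_i\in(0,\kappa]$ are constants.*

**Proposition 1.** *For any fixed sequence,*
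$$C_\kappa=\max_{\text{balanced plans}}\sum_i\sigma_i\sqrt{u_i}=\inf_{\boldsymbol\lambda>0}\Big\{\sum_i\frac{\sigma_i^2}{4\lambda_i}+\kappa\Psi(\boldsymbol\lambda)\Big\}. \tag{7}$$

In the last expression, the job data appear only in a separable term. All interaction between positions is carried by $\Psi$.

### 3.2. Optimal Job Allowances

Optimal allowances may be shorter than the mean durations, but only by a bounded number of standard deviations.

**Proposition 2.** *For any fixed sequence, the priced problem has an optimal solution. Every optimal solution satisfies*
$$s_i\ge\mu_i-\sqrt\kappa\,\sigma_i\quad(i<n),\qquad s_n\ge\mu_n-\sqrt{\kappa/\theta}\,\sigma_n .$$

In particular, optimal allowances are nonnegative if
$$\frac{\mu_i}{\sigma_i}\ge\sqrt{\frac{\kappa}{\min\{1,\theta\}}}\quad\text{for every job } i. \tag{8}$$
For example, suppose that overtime costs at least as much as waiting and idling costs four times as much. Then (8) allows coefficients of variation up to $1/2$.

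### 3.3. Optimal Job Sequence

By (7), it suffices to show that sorting $\boldsymbol\lambda$ into increasing order does not increase $\Psi$.

Correcting an adjacent inversion can increase $\Psi$, so the usual interchange argument fails. To see this, let $\theta=1$ and $n=4$. The bounds $Y_i(z)\le(5-i)z$ give $\Psi(1,1,0,1)\le\frac74+\frac83+1=\frac{65}{12}$. The chain $(4z,(4z-1)^+,2z,z)$ gives the larger value $\Psi(1,0,1,1)\ge\frac{11}2$.

Instead, we move one entry across a whole sorted block.

**Proposition 3.** *Let $\boldsymbol\lambda\ge0$ and $1\le t<k\le n$, and suppose that $\lambda_1\le\dots\le\lambda_k$. Then*
$$\Psi(\boldsymbol\lambda)\le\Psi(\lambda_1,\dots,\lambda_{t-1},\lambda_{t+1},\dots,\lambda_k,\lambda_t,\lambda_{k+1},\dots,\lambda_n).$$

From now on, label the jobs so that $\sigma_1\le\dots\le\sigma_n$, and let $\psi^*=(1,\dots,n)$ be the OV sequence.

**Theorem 2.** *In the martingale model, the following hold for every $n$, every $\gamma>0$, and every sequence $\psi$.*

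*(a) For every $\kappa\in(0,\gamma)$, $C_\kappa(\psi^*)\le C_\kappa(\psi)$. If (8) holds, OV is also optimal under the constraint $\mathbf s\ge0$.*

*(b) For every $T$, $D_T(\psi^*)\le D_T(\psi)$. If imposing $\mathbf s\ge0$ does not change the value $D_T(\psi^*)$, OV is also optimal under that constraint.*

Under these conditions, the search over $n!$ sequences reduces to one sort and one convex program.

## 4. The Independent Model

Let $C^*=C_\kappa(\psi^*)$. Let $C^{\rm ind}$ be the optimal value of the priced problem, over all sequences and allowances, when $\mathcal M$ is replaced by the set of independent distributions with the given moments. Clearly $C^{\rm ind}\le C^*$.

**Theorem 3.** *Let $\Sigma=\sum_i\sigma_i$ and $\rho=\sigma_n/\Sigma$.*

*(a) If $\theta\le2$, then $C^*\le\sqrt2\,C^{\rm ind}$.*

*(b) For all $\kappa,\theta>0$,*
$$\Big(1-3\sqrt{(2\kappa+1)\rho}\Big)\sqrt{2\kappa}\,\Sigma\ \le\ C^{\rm ind}\ \le\ C^*\ \le\ \Big(1+\frac{\theta\rho}4\Big)\sqrt{2\kappa}\,\Sigma .$$

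For comparison, Theorem 2 of MRZ gives the value $\sum_i\sigma_i\sqrt{\kappa(\pi_i-\kappa)}$ for the priced problem under arbitrary dependence. With equal variances and fixed cost rates, this exceeds $C^{\rm ind}$ by a factor of order $\sqrt n$. The loss is incurred under every distribution, because their allowances contain a total slack of order $n^{3/2}$. In the same setting, $C^*/C^{\rm ind}=1+O(n^{-1/2})$.

**Remark 1.** Theorem 2 concerns the worst case and does not hold distribution by distribution. Let $N_1,N_2$ be independent standard normal variables with density $\phi$ and upper tail $\bar\Phi$. Take
$$\boldsymbol\xi=\big((1+\epsilon)N_1,(1-\epsilon)N_2\big),\qquad \boldsymbol\delta=(d,2-d),\qquad \gamma=1/\bar\Phi(2).$$
Then $E[f]$ is convex and differentiable in $(\epsilon,d)$. At the origin, the maximizer in (4) is $y_2=\gamma\mathbf 1\{N_1^++N_2>2\}$ and $y_1=\mathbf 1\{N_1>0\}(1+y_2)$.

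The derivative in $d$ there is $Ey_2-Ey_1=0$. By Gaussian integration by parts, the derivative in $\epsilon$ is
$$E[N_1y_1-N_2y_2]=2\phi(0)-\frac{\phi(2)}{2\bar\Phi(2)}<0 .$$
Hence, for $T=\mu_1+\mu_2+2$ and small $\epsilon>0$, it is strictly better to serve the job with the larger variance first, even with optimized allowances.

## 5. Conclusion

The min–max optimality of OV does not depend on correlated overruns. Subject to a nonnegativity proviso like that of MRZ, it holds exactly in a model that forbids correlation. In long sessions with priced time and no dominant job, this model has asymptotically the same value as the independent model.

We have not proved that OV is exactly optimal when the ambiguity set contains only independent distributions, or when durations are required to be nonnegative. These questions, and the extension to parallel resources, are left open.

## Appendix. Proofs of Analytical Results

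### Additional Lemmas

We use two published results.

* **Minimax theorem (Sion 1958).** Let $\mathcal K$ be compact and convex, and let $X$ be convex. If a function on $\mathcal K\times X$ is continuous, concave in its first argument, and convex in its second, then $\inf_X\max_{\mathcal K}=\max_{\mathcal K}\inf_X$.
* **Martingale coupling (Strassen 1965).** If bounded random variables $r,q$ have equal means and $E(r-w)^+\le E(q-w)^+$ for all $w$, they can be coupled so that $E[q\mid r]=r$.

For a continuous function $G\ge0$ on $[0,1]$, define
$$V(G)=2\int_0^1G,\quad R(G)=2\int_0^1(G-1)^+,\quad \ell(G)=2\int_0^1(1-G)^+,\quad m(G)=\inf_{0<z\le1}\frac{G(z)}z .$$
We have $v_i=V(Y_i)-R(Y_{i-1})$ and $V-R=2-\ell$. Hence every chain satisfies
$$\sum_{i=j}^kv_i=V(Y_k)-R(Y_{j-1})+\sum_{i=j}^{k-1}\big(2-\ell(Y_i)\big). \tag{9}$$
Let $\langle G\rangle$ denote the pointwise supremum of all profiles lying below $G$.

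**Lemma 3.** *Let $G,G'\ge0$ be continuous.*

*(i) $\langle G\rangle$ is a profile, $m(\langle G\rangle)=m(G)$, and $\ell(\langle G\rangle)\le1/m(G)$.*

*(ii) If $G\le G'+1$, then $\langle G\rangle\le\langle G'\rangle+1$.*

*(iii) If $Y$ is a profile and $z^*\in(0,1]$ minimizes $(Y(z)+1)/z$, then $\langle Y+1\rangle(z)\ge Y(z)+\min\{z/z^*,1\}$.*

*Proof.* (i) The supremum is finite, convex, and lower semicontinuous on a closed interval, so it is continuous. The other claims follow from $m(G)z\le\langle G\rangle(z)\le G(z)$.

(ii) The function $(\langle G\rangle-1)^+$ is a profile below $G'$.

(iii) The line $m(Y+1)z$ lies below $Y+1$ and touches it at $z^*$. The function that follows this line on $[0,z^*]$ and equals $Y+1$ afterward is therefore a profile below $Y+1$. Its difference with $Y$ is concave on $[0,z^*]$, with endpoint values $0$ and $1$, and equals $1$ afterward. ∎

**Lemma 4.** *Let $Y_1,\dots,Y_k$ be profiles with $Y_i\le Y_{i+1}+1$ and $m_i=m(Y_i)>0$ for $i<k$. Let $z^*$ minimize $(Y_k(z)+1)/z$, and put $x=1/z^*$. Define*
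$$a_{k-1}=m(Y_k+1),\qquad a_i=\min\{m_{i+1}+x,\ m(Y_{i+1}+1)\}\quad(i<k-1).$$
*Then $\sum_{i=j}^{k-1}1/a_i\le\sum_{i=j}^{k-1}1/m_i$ for every $j<k$.*

*Proof.* For $l<k$, let $d_l=m(Y_l+1)-m_l$, and let $z_l$ minimize $(Y_l(z)+1)/z$. Since $Y_l(z_l)/z_l\ge m_l$, we have $d_l\ge1/z_l$. For $j<l$, evaluating $Y_j\le Y_l+l-j$ at $z_l$ gives
$$m_j\le m_l+d_l+\frac{l-j-1}{z_l}\le m_l+(l-j)d_l . \tag{10}$$
Evaluating $Y_j\le Y_k+k-j$ at $z^*$ gives
$$m_j\le a_{k-1}+(k-1-j)x. \tag{11}$$

Put $b_j=a_{k-1}+\sum_{l=j+1}^{k-1}\min\{x,d_l\}$. We show that $m_j\le b_j$ by downward induction on $j$. If $d_l\ge x$ for all $l$ with $j<l<k$, which includes the case $j=k-1$, this is (11). Otherwise, choose $l$ in that range with the smallest $d_l$. By (10) and the induction hypothesis,
$$m_j\le b_l+(l-j)d_l\le b_j .$$

For $i<k-1$, we have $a_i-m_{i+1}=b_i-b_{i+1}\ge0$. For fixed $c\ge0$, the quantity $1/(w+c)-1/w$ is nondecreasing in $w>0$. Since $m_{i+1}\le b_{i+1}$, it follows that
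$$\frac1{a_i}-\frac1{m_{i+1}}\le\frac1{b_i}-\frac1{b_{i+1}} .$$
Summing over $i=j,\dots,k-2$ and using $a_{k-1}=b_{k-1}$, we obtain
$$\sum_{i=j}^{k-1}\frac1{a_i}\le\frac1{b_j}+\sum_{i=j+1}^{k-1}\frac1{m_i}\le\sum_{i=j}^{k-1}\frac1{m_i}.\qquad∎$$

### Proof of Lemma 1

The distributions of plans are the probability measures on a compact polytope that satisfy $E[(q_i-r_i)\varphi(r_1,q_1,\dots,r_i)]=0$ for all $i$ and all continuous $\varphi$. They form a convex and weakly compact set. Hence the set $\mathcal K$ of attainable pairs $(\mathbf u,E\mathbf q)$ is convex and compact, and the maximum in the lemma is attained.

Take a distribution in $\mathcal M$, and let $\mathcal F_i$ be generated by $\xi_1,\dots,\xi_i$. Let $\mathbf y$ be a measurably chosen optimal vertex in (4). Then $q_i=E[y_i\mid\mathcal F_i]$ and $r_i=E[y_i\mid\mathcal F_{i-1}]$ form a plan. By (1) and the Cauchy–Schwarz inequality,
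$$E[\xi_iy_i]=E[\xi_i(q_i-r_i)]\le\sigma_i\sqrt{u_i}.$$
Thus $J$ is at most the stated maximum.

Conversely, take a plan and set $\xi_i=\sigma_i(q_i-r_i)/\sqrt{u_i}$. If $u_i=0$, let $\xi_i=\pm\sigma_i$ according to an independent fair coin. This distribution lies in $\mathcal M$, and $E[\xi_iq_i]=\sigma_i\sqrt{u_i}$. We have $q_i\ge0$, $\xi_i-\delta_i\le W_{i+1}-W_i$, and $E[q_iW_i]=E[r_iW_i]$. Therefore
$$\sum_i\big(\sigma_i\sqrt{u_i}-\delta_iEq_i\big)\le\sum_{i=1}^{n-1}E[(q_i-r_{i+1})W_{i+1}]+E[q_nW_{n+1}]\le E[f]\le J(\boldsymbol\delta). \tag{12}$$
∎

### Proof of Theorem 1

We first show that
$$h(\boldsymbol\lambda,\boldsymbol\delta)=\max_{\text{plans}}\sum_i(\lambda_iu_i-\delta_iEq_i). \tag{13}$$
For any plan, Jensen's inequality gives
$$\lambda_iu_i-\delta_iEq_i+EK_i(q_i)=E[A_i(q_i)-\lambda_ir_i^2]\le E[\bar A_i(r_i)-\lambda_ir_i^2]\le EK_{i-1}(q_{i-1}).$$
Summing over $i$ bounds the maximum by $K_0(0)$. For equality, let $r_i$ attain the maximum in (5) at $q=q_{i-1}$. Then let $q_i$ have a conditional distribution on at most two points, with mean $r_i$, that attains $\bar A_i(r_i)$. This proves (13).

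By (13), $h$ is convex. Since $\sigma\sqrt u=\inf_{\lambda>0}\{\sigma^2/(4\lambda)+\lambda u\}$, Lemma 1 and the minimax theorem on $\mathcal K$ give (6).

Now suppose that $K_i$ is continuous and concave with $N$ quadratic pieces. Call a maximal open interval on which $\bar A_i>A_i$ a *bridge*. The function $\bar A_i$ is affine on each bridge. All kinks of $A_i$ are concave, so every bridge meets the interior of a strictly convex piece of $A_i$. It contains that entire interior, because $\bar A_i>A_i$ there. Consequently, $\bar A_i$ has at most $N$ pieces.

The function $H(r)=\bar A_i(r)-\lambda_ir^2$ is concave. If $c$ maximizes it on $[0,\pi_i]$, then $K_{i-1}(q)=H(\max\{q-1,c\})$. This is continuous and concave with at most $N+1$ pieces, which completes the induction.

Each bridge lies on a common supporting line of at most two quadratic arcs. The bridges can therefore be found by checking pairs of arcs and solving quadratic equations. In the optimal plan constructed above, $q_i$ equals either $r_i$ or an endpoint of a bridge. That plan is thus a Markov chain with $O(n^2)$ states per stage. A forward pass computes $(\mathbf u,-E\mathbf q)$, which is a subgradient of $h$ by (13). ∎

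### Proof of Lemma 2

Let $q\ge0$ be bounded with mean $\kappa$, and put $\Pi(w)=E(q-w)^+$. This convex function decreases strictly from $\kappa$ to $0$ on $[0,\operatorname{ess\,sup}q]$, with slopes at least $-1$. Define $X(z)$ in that interval by $\Pi(X(z))=\kappa(1-z)$, and let
$$Y_q(z)=X(z)-\kappa z .$$
The function $X$ is continuous and convex, with $X(0)=0$ and slopes at least $\kappa$. Hence $Y_q$ is a profile. Reversing the construction shows that every profile comes from such a distribution. Moreover,
$$\operatorname{ess\,sup}q=Y_q(1)+\kappa,\qquad \operatorname{Var}q=2\int_0^\infty\Pi-\kappa^2=\kappa V(Y_q).$$
For two such variables, $Y_r\le Y_q$ if and only if $E(r-w)^+\le E(q-w)^+$ for all $w$.

Suppose that $r\ge(q-1)^+$ is bounded and has mean $\kappa$. Then
$$E(r-w)^+\ge\max\{\kappa-w,\ \Pi(w+1)\}.$$
Inverting this inequality gives $Y_r\ge(Y_q-1)^+$. By continuity, there is a $c\in(0,\kappa]$ such that $r=\max\{q-1,c\}$ has mean $\kappa$. For this $r$, the left side equals $\kappa-w$ when $w\le c$ and $\Pi(w+1)$ when $w\ge c$. Its profile is therefore exactly $(Y_q-1)^+$.

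Given a balanced plan, put $Y_i=Y_{q_i}$. By the preceding paragraph and Jensen's inequality,
$$(Y_{i-1}-1)^+\le Y_{r_i}\le Y_i .$$
Also $Y_n(1)\le\gamma-\kappa=\theta$. So the $Y_i$ form a chain, and $u_i=\operatorname{Var}q_i-\operatorname{Var}r_i\le\kappa v_i$.

Given a chain, construct a Markov process as follows. Let $r_1=\kappa$. For $i>1$, let $r_i=\max\{q_{i-1}-1,c_i\}$, with $c_i$ chosen so that $Er_i=\kappa$. The profile of $r_i$ is $(Y_{i-1}-1)^+\le Y_i$. Strassen's theorem therefore supplies $q_i$ with profile $Y_i$ and conditional mean $r_i$. Finally, $Y_i(1)\le\theta+n-i$ gives $q_i\le\pi_i$. This is a balanced plan with $u_i=\kappa v_i$. ∎

### Proof of Proposition 1

By Lemma 1 and the minimax theorem,
$$C_\kappa=\max_{\text{plans}}\ \inf_{\boldsymbol\delta}\sum_i\big[\sigma_i\sqrt{u_i}+\delta_i(\kappa-Eq_i)\big].$$
The infimum is $-\infty$ unless the plan is balanced, which gives the first equality. Balanced plans form a compact convex section of $\mathcal K$. A second application of the minimax theorem gives
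$$C_\kappa=\inf_{\boldsymbol\lambda>0}\Big\{\sum_i\frac{\sigma_i^2}{4\lambda_i}+\max_{\text{balanced plans}}\sum_i\lambda_iu_i\Big\}.$$
By Lemma 2, the inner maximum equals $\kappa\Psi(\boldsymbol\lambda)$. ∎

### Proof of Proposition 2

By (4), the objective is at least $\max_{\mathbf y\in\Lambda}\sum_i\delta_i(\kappa-y_i)$. The point $(\kappa,\dots,\kappa)$ lies in the interior of $\Lambda$. The objective is therefore coercive as well as finite and convex, and it has a minimizer $\boldsymbol\delta$.

By Lemma 2, we may choose an optimal balanced plan in (7) with $r_{i+1}=\max\{q_i-1,c_{i+1}\}$. For this plan and any minimizer $\boldsymbol\delta$, the two ends of (12) are equal. Consider the distribution of $\boldsymbol\xi$ used in (12).

For $i<n$, put $e_i=r_{i+1}-q_i+1$. Then $0\le e_i\le1+\kappa$ and $Ee_i=1$. Equality in (12) forces $e_i=0$ almost surely on $\{W_{i+1}>0\}$. Hence
$$P(\xi_i\le\delta_i)\ge P(W_{i+1}=0)\ge\frac1{1+\kappa}.$$
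Similarly, $q_n=\gamma$ almost surely on $\{W_{n+1}>0\}$. Since $Eq_n=\kappa$, we get $P(\xi_n\le\delta_n)\ge\theta/\gamma$.

If $\delta_i<0$, Cantelli's inequality gives $P(\xi_i\le\delta_i)\le\sigma_i^2/(\sigma_i^2+\delta_i^2)$. It follows that $\delta_i^2\le\kappa\sigma_i^2$ if $i<n$, and $\delta_n^2\le\kappa\sigma_n^2/\theta$ if $i=n$. ∎

### Proof of Proposition 3

Let $\boldsymbol\lambda'$ be the rearranged vector, and take any chain $Y$. We construct a chain $Y'$ with $\sum_i\lambda_i'v_i'\ge\sum_i\lambda_iv_i$.

*Step 1: Normalization.* Fix $i<n$. If $Y_i(b)=1$ for some $b$, replace $Y_i$ on $[0,b]$ by its chord $z/b$. If $Y_i(1)<1$, replace $Y_i$ by the function $z$. Either change raises $Y_i$ and leaves $(Y_i-1)^+$ unchanged. It therefore preserves the chain conditions and lowers no $v_j$. So we may assume that
$$m_i:=m(Y_i)\ge1\quad\text{and}\quad\ell(Y_i)=1/m_i\qquad(i<n). \tag{14}$$

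*Step 2: The new chain.* Let $z^*$ minimize $(Y_k(z)+1)/z$. Put $x=1/z^*$ and $g(z)=\min\{xz,1\}$. Define $Y_i'=\langle G_i\rangle$, where
$$G_i=\begin{cases}\min\{Y_i,\ Y_t+(t-1-i)+g\}, & 1\le i<t,\\ Y_{i+1}+g, & t\le i\le k-2,\\ Y_k+1, & i=k-1,\\ Y_i, & i\ge k.\end{cases}$$
We check that $G_i\le G_{i+1}+1$.

* For $i\le t-2$, each term of the minimum satisfies this inequality.
* For $t-1\le i\le k-2$, we have $G_i\le Y_{i+1}+g\le Y_{i+2}+g+1\le G_{i+1}+1$.
* For $i\ge k-1$, it is immediate.

Since $Y_n'=Y_n$, Lemma 3(ii) shows that $Y'$ is a chain. Also $v_i'=v_i$ for $i>k$.

*Step 3: Comparison of the $\ell$ terms.* We claim that
$$\sum_{i=j}^{k-1}\ell(Y_i')\le\sum_{i=j}^{k-1}\ell(Y_i)\qquad\text{for every }j<k. \tag{15}$$
Define $\hat Y_i=\langle Y_t+t-i\rangle$ for $i<t$, and $\hat Y_i=Y_i$ for $t\le i\le k$. Then $Y_i\le\hat Y_i\le\hat Y_{i+1}+1$ for $i<k$. Write $\hat m_i=m(\hat Y_i)$, so that $\hat m_i\ge m_i$. Let $a_i$ be the numbers of Lemma 4 for $\hat Y$. We use the identity
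$$m(G+g)=\min\{m(G)+x,\ m(G+1)\}.$$

For $t\le i\le k-1$, the definitions give $m(G_i)=a_i$ and $\hat m_i=m_i$.

For $i<t$, we have $\hat Y_i\le\hat Y_{i+1}+1\le Y_t+t-i$. By Lemma 3(i), the two outer functions have the same value of $m$. Hence $m(\hat Y_{i+1}+1)=\hat m_i$, and
$$a_i=\min\{\hat m_{i+1}+x,\ \hat m_i\}=m\big(Y_t+(t-1-i)+g\big).$$
Thus $m(G_i)=\min\{m_i,a_i\}$ and $\max\{m_i,a_i\}\le\hat m_i$.

In both cases,
$$\ell(Y_i')\le\frac1{m(G_i)}\le\frac1{m_i}+\frac1{a_i}-\frac1{\hat m_i}.$$
Summing over $i=j,\dots,k-1$ and applying Lemma 4 and (14) proves (15).

*Step 4: Comparison of the objectives.* With $\lambda_0=0$,
$$\sum_{i=1}^k\lambda_iv_i=\sum_{j=1}^k(\lambda_j-\lambda_{j-1})\sum_{i=j}^kv_i ,$$
and the coefficients $\lambda_j-\lambda_{j-1}$ are nonnegative. It therefore suffices to prove the following for each $j\le k$: the sum of $v_i'$ over the new positions of the entries $\lambda_j,\dots,\lambda_k$ is at least $\sum_{i=j}^kv_i$.

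If $j\le t$, these positions are $j,\dots,k$. We have $Y_k'=Y_k$ and $Y'_{j-1}\le Y_{j-1}$, so (9) and (15) give the claim.

If $j>t$, these positions are $j-1,\dots,k-1$. By (9),
$$\sum_{i=j-1}^{k-1}v_i'=V(Y'_{k-1})-R(Y'_{j-2})+\sum_{i=j-1}^{k-2}\big(2-\ell(Y_i')\big).$$
We bound the three terms separately.

* By Lemma 3(iii), $V(Y'_{k-1})\ge V(Y_k)+V(g)$.
* Since $Y'_{j-2}\le Y_{j-1}+g$, we have $R(Y'_{j-2})\le R(Y_{j-1})+V(g)$.
* For $t\le i\le k-2$, the profile $Y_{i+1}$ lies below $G_i$. Hence $Y_i'\ge Y_{i+1}$ and $\ell(Y_i')\le\ell(Y_{i+1})$.

The two occurrences of $V(g)$ cancel, and what remains is the right side of (9) for $\sum_{i=j}^kv_i$. ∎

### Proof of Theorem 2

Let $\boldsymbol\lambda^\uparrow$ be the increasing rearrangement of $\boldsymbol\lambda>0$. Obtain it by insertion sort: for $k=2,\dots,n$, insert the $k$th entry into the sorted list of the first $k-1$ entries. By Proposition 3, no step increases $\Psi$. Hence $\Psi(\boldsymbol\lambda^\uparrow)\le\Psi(\boldsymbol\lambda)$. The rearrangement inequality and (7) now give
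$$\sum_i\frac{\sigma_{\psi_i}^2}{4\lambda_i}+\kappa\Psi(\boldsymbol\lambda)\ \ge\ \sum_i\frac{\sigma_i^2}{4\lambda_i^\uparrow}+\kappa\Psi(\boldsymbol\lambda^\uparrow)\ \ge\ C_\kappa(\psi^*).$$
Taking the infimum over $\boldsymbol\lambda$ yields $C_\kappa(\psi)\ge C_\kappa(\psi^*)$.

For the deadline problem, put $S=T-\sum_i\mu_i$. Apply the minimax theorem to the formula of Lemma 1 on the half-space $\sum_i\delta_i\le S$. The infimum over $\boldsymbol\delta$ is finite only if all $Eq_i$ share a common value $\kappa$, which must lie in $[0,\gamma]$. Thus
$$D_T(\psi)=\max_{0\le\kappa\le\gamma}\Big\{\max_{\text{plans}:\ Eq_i=\kappa\ \forall i}\ \sum_i\sigma_{\psi_i}\sqrt{u_i}-\kappa S\Big\}.$$
The expression in braces is finite, since constant plans are feasible. It is concave in $\kappa$, since $\mathcal K$ is convex. We may therefore omit the endpoints, and Proposition 1 gives
$$D_T(\psi)=\sup_{0<\kappa<\gamma}\{C_\kappa(\psi)-\kappa S\}.$$
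OV minimizes every term of this supremum, so it minimizes $D_T$.

Finally, imposing $\mathbf s\ge0$ cannot lower the value of any sequence. It leaves the value of OV unchanged, by Proposition 2 in case (a) and by assumption in case (b). ∎

### Proof of Theorem 3

*Upper bounds.* Every chain has $Y_n(z)\le\theta z$, so (9) gives $\sum_{i=j}^nv_i\le\theta+2(n-j)$. For nondecreasing $\boldsymbol\lambda\ge0$, summation by parts then gives
$$\Psi(\boldsymbol\lambda)\le2\sum_{i<n}\lambda_i+\theta\lambda_n .$$
Taking $\lambda_i=\sigma_i/(2\sqrt{2\kappa})$ in (7) proves the upper bound in (b). If $\theta\le2$, we may raise $\lambda_n$ to $\sigma_n/(2\sqrt{\kappa\theta})$ and keep $\boldsymbol\lambda$ nondecreasing. This gives
$$C^*\le\sqrt{2\kappa}\sum_{i<n}\sigma_i+\sqrt{\kappa\theta}\,\sigma_n. \tag{16}$$

*Lower bound for (a).* Fix any sequence and allowances. Put $\omega_i=1$ for $i<n$ and $\omega_n=\theta$. Let $\eta_i\in\{\omega_i,-\kappa\}$ be independent with mean zero, so that $\operatorname{Var}\eta_i=\kappa\omega_i$. Set $\xi_i=\sigma_{\psi_i}\eta_i/\sqrt{\kappa\omega_i}$. Then
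$$E[\omega_iW_{i+1}+\kappa I_i]\ge E[\eta_i(W_i+\xi_i-\delta_i)]=\sigma_{\psi_i}\sqrt{\kappa\omega_i}.$$
Summing over $i$ and using (3), we obtain
$$C^{\rm ind}\ge\sqrt\kappa\Big(\sum_{i<n}\sigma_i+\min\{1,\sqrt\theta\}\,\sigma_n\Big).$$
Together with (16), this proves (a).

*Lower bound for (b).* Put $\alpha=2\kappa+1$. We may assume that $3\sqrt{\alpha\rho}<1$, since $C^{\rm ind}\ge0$ by (3). Let
$$L=\big\lceil\sqrt{\alpha/\rho}\,\big\rceil,\qquad\beta=\frac{2\kappa}{L(L+1)}.$$
Then $\alpha/L\le\sqrt{\alpha\rho}$ and $L\rho\le2\sqrt{\alpha\rho}<1$. In particular, $L<1/\rho\le n$ and $\beta\le\kappa/L<1$.

Fix any sequence and allowances. Let $B_l$, $l\in\mathbb Z$, be independent Bernoulli variables with mean $\beta$, and set
$$\xi_i=\sigma_{\psi_i}\frac{B_i-\beta}{\sqrt{\beta(1-\beta)}},\qquad y_i^0=\max_{l\le\min\{i,\,n-L\}}B_l\,(L-i+l)^+ .$$
We have $y_i^0\le y_{i+1}^0+1$ and $y_n^0=0$. The mean $Ey_i^0$ is at most $\beta L(L+1)/2=\kappa$. It is constant for $i\le n-L$ and nonincreasing afterward. Therefore the vector with entries $y_i=y_i^0+\kappa-Ey_i^0$ lies in $\Lambda$, and $Ey_i=\kappa$. By (4),
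$$E[f]+\kappa\sum_i\delta_i\ge\sum_iE[\xi_iy_i^0].$$

The terms with $i>n-L$ vanish. For $i\le n-L$, we have $y_i^0=L$ when $B_i=1$, and $E[y_i^0\mid B_i=0]\le\kappa$. Hence
$$E[\xi_iy_i^0]\ge\sigma_{\psi_i}\sqrt{\beta(1-\beta)}\,(L-\kappa)\ge\sqrt{2\kappa}\,\sigma_{\psi_i}\Big(1-\frac1L\Big)\Big(1-\frac\kappa L\Big)^2\ge\sqrt{2\kappa}\,\sigma_{\psi_i}\Big(1-\frac\alpha L\Big).$$
Since $\sum_{i\le n-L}\sigma_{\psi_i}\ge(1-L\rho)\Sigma$, we conclude that
$$C^{\rm ind}\ge\Big(1-\frac\alpha L-L\rho\Big)\sqrt{2\kappa}\,\Sigma\ge\big(1-3\sqrt{\alpha\rho}\big)\sqrt{2\kappa}\,\Sigma .\qquad∎$$
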